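\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\newtheorem{defn}[thm]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}

\title{Limits of Gadget Search:\\ Approximation Thresholds at Bounded Occurrence Are Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a computer search determine how hard a problem is to approximate? For constraint satisfaction problems (CSPs) it can: optimal gadgets come from a linear program and, given the Unique Games Conjecture, the approximation threshold is computable to any precision. We show that this fails when the number of occurrences of each variable is bounded, which is the regime behind the known hardness results for metric TSP and for cubic graphs. We prove three results.

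a) Boolean predicates with two occurrences: For every $\eps>0$, it is undecidable which of the following holds for a given Boolean predicate, even under the promise that one does. Either every instance with at most two occurrences per variable can be satisfied in polynomial time, or it is NP-hard to satisfy an $\eps$ fraction of the clauses of a satisfiable such instance. The same holds for every larger occurrence bound. Unless $\mathsf{P}=\mathsf{NP}$, no algorithm estimates the threshold with a better additive guarantee than the constant answer $1/2$.

b) Binary constraints on cubic graphs: For two-variable constraints and maximum degree three, the same undecidability holds with a gap that is an absolute constant.

c) Gadgets: No computable function bounds the size of the gadgets needed to prove hardness at bounded occurrence. Unless $\mathsf{P}=\mathsf{NP}$, the best hardness factor that a given MAX-CUT gadget yields, over all ways of wiring its copies, is uncomputable.

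The main difficulty is that the undecidability must survive the deletion of almost all clauses. We overcome it by combining the nonlocal games behind the refutation of the Aldous--Lyons conjecture with parallel repetition for entangled players.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper asks how far a search over finite structures can take hardness of approximation. Nagda, Raghavan and Thakurta~\cite{NRT} used AlphaEvolve to find better gadgets for MAX-$k$-CUT and metric TSP, and they propose such a search as a routine step for gadget proofs. One would then like to know how large the structures must be, and when the search can stop because the hardness factor is close to the truth.

For CSPs without an occurrence bound, both questions have good answers. Trevisan, Sorkin, Sudan and Williamson~\cite{TSSW} bound the number of auxiliary variables in an optimal gadget and find that gadget by linear programming. Ni~\cite{Ni} recently showed that $27/29$ is the limit of a gadget template of this kind for MAX-3-CUT. Raghavendra~\cite{Rag} identified the threshold of every CSP with the integrality gap of a semidefinite program, and Raghavendra and Steurer~\cite{RS} compute that gap to any precision. The identification assumes the Unique Games Conjecture, a proof of which has been announced~\cite{UG}.

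The known reductions to TSP pass through CSPs with few occurrences per variable, three in the case of~\cite{CC,NRT}. Here a reduction depends both on its gadgets and on the amplifier that wires them together. No comparable theory is available, and~\cite{NRT} point out that TSP had no search framework like that of~\cite{TSSW}. Buhai et al.~\cite{BGH} raise the possibility of an analogue of Raghavendra's theorem for bounded-degree CSPs. We show that no general theory of this regime can be effective.

\begin{enumerate}[a)]
\item \emph{Boolean predicates with two occurrences.} In Section~\ref{sec:boolean} we turn a Turing machine into one Boolean predicate. If the machine runs forever, all bounded-occurrence instances are efficiently satisfiable. If it halts, it is NP-hard to tell value $1$ from value $\eps$, already with two occurrences.
\item \emph{Binary constraints on cubic graphs.} In Section~\ref{sec:cubic} we fix the arity at two and the degree at three, and obtain a gap that does not depend on the machine.
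\item \emph{Gadgets.} In Section~\ref{sec:discussion} we deduce that, for every computable size budget, some highly inapproximable predicate has no hardness gadget within that budget. We also show that the best hardness factor obtainable from a given MAX-CUT gadget is uncomputable.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Occurrences & Arity & Alphabet & Additive error in computing the threshold\\
\midrule
unbounded & any & any & any $\delta>0$ is achievable~\cite{Rag,RS,UG}\\
any fixed $B\ge2$ & any & Boolean & no constant below $1/2$ is achievable (Corollary~\ref{cor:threshold})\\
$3$ & $2$ & any & some constant is not achievable (Theorem~\ref{thm:cubic})\\
\bottomrule
\end{tabular}
\caption{Computing the approximation threshold from the predicates, assuming $\mathsf{P}\ne\mathsf{NP}$.}
\end{table}

All three results come from one construction, stated in Section~\ref{sec:core}. It gives a set of constraints from which a very unsatisfiable sparse instance can be assembled if a machine halts, and no unsatisfiable sparse instance can be assembled otherwise. Our proofs do not use the Unique Games Conjecture.

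\mypar{The need for a robust source of undecidability} The usual way to express computation by local rules is to tile a grid. This is poorly suited to approximation, since deleting a small fraction of a grid cuts it into bounded pieces. We start instead from the work of Bowen, Chapman, Lubotzky and Vidick~\cite{BCLV,BCV}, which builds on $\mathsf{MIP}^*=\mathsf{RE}$~\cite{JNVWY}. Their games are won by permutations of a finite set if the machine halts, and are sound against quantum strategies otherwise. We use the permutations to build a graph. We use quantum soundness because a damaged graph no longer defines permutations, but still defines measurements.

\section{A Gadget that Exists Only if a Machine Halts}
\label{sec:core}

\begin{defn}[CSP, threshold]
A \emph{language} $\Gamma$ is a finite set of predicates over a finite alphabet. An instance $I$ is a list of clauses, each applying a predicate to distinct variables, and $\val(I)$ is the largest fraction of clauses that an assignment satisfies. An instance has \emph{$B$ occurrences} if every variable lies in at most $B$ clauses. The \emph{threshold} $\alpha_B(\Gamma)$ is the supremum of those $\alpha$ for which a polynomial-time algorithm finds an assignment of value at least $\alpha\cdot\val(I)$ on all such instances. The \emph{$(1,s)$-approximation} problem is to distinguish $\val(I)=1$ from $\val(I)\le s$.
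\end{defn}

We call a class of instances \emph{trivial} if all of them are satisfiable and a satisfying assignment can be found in deterministic polynomial time. Running times and NP-hardness always refer to a fixed language.

It is convenient to first bound occurrences separately for each kind of constraint.

\begin{defn}[Ported language]
A \emph{language with $D$ ports} consists of a nonempty finite alphabet $\Sigma$ and a finite set of labels. Each label $\ell$ has a relation $R_\ell\subseteq\Sigma^2$, a tail port in $[D]$ and a head port in $[D]$. An instance is a finite directed multigraph with labeled arcs, loops allowed. An arc $u\to v$ labeled $\ell$ imposes $R_\ell$ on the values of $u$ and $v$. It occupies the tail port of $\ell$ at $u$ and the head port of $\ell$ at $v$.

An instance is \emph{$b$-bounded} if each port of each vertex is occupied at most $b$ times. It is \emph{full} if it is nonempty and loopless, and each port of each vertex is occupied exactly once.
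\end{defn}

\begin{thm}\label{thm:core}
There is an algorithm that, given a Turing machine $M$, a rational $\eps>0$ and integers $b,D_0\ge1$, outputs a language with an even number $D\ge D_0$ of ports such that:
\begin{enumerate}
\item If $M$ halts, some full instance $X$ has $\val(X)\le\eps$.
\item If $M$ does not halt, the class of $b$-bounded instances is trivial.
\end{enumerate}
\end{thm}

\begin{proof}[Proof ideas]
A winning permutation strategy gives a family of finite groups that act on one finite set and agree on their intersections. Let $X$ be the incidence graph between the points of the set and blocks made of orbits. A group element common to two of the groups produces a $4$-cycle in $X$, which we call a square. By Cauchy--Schwarz, any $\beta$ fraction of the arcs contains a $\beta^4$ fraction of the squares.

Conversely, the adjacency matrices of any $b$-bounded instance define quantum measurements, whose winning probability controls the density of squares. If $M$ does not halt, parallel repetition makes this density tiny in every subinstance. The vertices can then be peeled off one at a time, each taking responsibility for a few squares. Our constraints ask for exactly such a division of responsibility.
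\end{proof}

The proof is in Appendix~\ref{app:core}.

\paragraph{Comparison to prior undecidability results.} The closest result is that of~\cite{BCLV,BCV}: the best probability with which a finite set of permutations passes a given local test cannot be approximated to arbitrary precision. Its gap depends on the machine. In Theorem~\ref{thm:core} the gadget remains unsatisfiable after almost all of it is deleted, and the second case allows each port to be used $b$ times. These two features give our machine-independent gaps.

\section{Boolean Predicates with Two Occurrences}
\label{sec:boolean}

\begin{thm}\label{thm:boolean}
There is an algorithm that, given a Turing machine $M$, a rational $\eps\in(0,1)$ and an integer $B\ge2$, outputs a Boolean predicate $P$ such that:
\begin{enumerate}
\item If $M$ halts, $(1,\eps)$-approximation is NP-hard on instances of $P$ with two occurrences.
\item If $M$ does not halt, the class of instances of $P$ with $B$ occurrences is trivial.
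\end{enumerate}
\end{thm}

If $\mathsf{P}\ne\mathsf{NP}$, then $\alpha_B(P)\le\eps$ in the first case, while $\alpha_B(P)=1$ in the second. The undecidability of halting gives the following.

\begin{cor}\label{cor:threshold}
Assume $\mathsf{P}\ne\mathsf{NP}$ and fix $B\ge2$. No algorithm, with any running time, estimates $\alpha_B(P)$ from the truth table of $P$ within an additive constant below $1/2$, or within a constant factor.
\end{cor}

With one occurrence the clauses are disjoint and the threshold is always $1$, so the range of $B$ is optimal.

\begin{proof}[Proof ideas for Theorem~\ref{thm:boolean}]
A clause can be satisfied in two ways: by taking part in a solution of a Label Cover instance, or by taking part in a solution of the constraints of Theorem~\ref{thm:core}. If $M$ does not halt, all clauses can use the second way. If $M$ halts, wiring the clauses along copies of $X$ denies it to almost all of them, and only Label Cover is left.

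Over the Boolean alphabet each arc becomes a block of bits, and an instance may overlap these blocks in arbitrary ways. We encode a value in the pairwise correlations of the bits along the edges of a random graph. Misaligned blocks then barely interfere. Each block is aligned with boundedly many others, which the parameter $b$ absorbs.
\end{proof}

The proof is in Appendix~\ref{app:boolean}.

\paragraph{Comparison to prior results on bounded occurrence.} Kratochv\'il, Savick\'y and Tuza~\cite{KST} showed that $k$-SAT jumps from always satisfiable to NP-complete at some occurrence bound. For general predicates, Theorem~\ref{thm:boolean} shows that one cannot decide on which side of such a jump a given bound lies, even when the hard side has an extreme gap. Trevisan's sampling reduction~\cite{Tre} transfers hardness to bounded occurrence with a loss that vanishes as $B$ grows and the predicate stays fixed. There is no conflict, because our predicate depends on $B$.

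\section{Binary Constraints on Cubic Graphs}
\label{sec:cubic}

The arity in Theorem~\ref{thm:boolean} grows with the machine. Either the arity or the alphabet must grow, since otherwise there are finitely many languages. We now let the alphabet grow, and keep two-variable constraints as in MAX-$k$-CUT.

\begin{thm}\label{thm:cubic}
There are an absolute constant $\eps_0>0$ and an algorithm that, given a Turing machine $M$, outputs a language $\Gamma$ of binary predicates such that:
\begin{enumerate}
\item If $M$ halts, $(1,1-\eps_0)$-approximation is NP-hard on instances of $\Gamma$ whose constraint graph is cubic.
\item If $M$ does not halt, the class of instances of $\Gamma$ with three occurrences is trivial.
\end{enumerate}
Hence, unless $\mathsf{P}=\mathsf{NP}$, no algorithm estimates $\alpha_3(\Gamma)$ for binary languages within $\eps_0/3$.
\end{thm}

Degree three is optimal, as paths and cycles are solved by dynamic programming.

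\mypar{Reducing the degree} As in Papadimitriou and Yannakakis~\cite{PY}, we replace each vertex by an expander. Equality constraints on its edges would not work here. An instance could contain a large cover of the expander, which would act as one vertex that uses each port many times. We therefore demand equality only on copies of almost the whole expander. Expansion forces overlapping copies to agree, so they merge into vertices that use each port at most once. The proof is in Appendix~\ref{app:cubic}.

\section{Discussion on the Search for Gadgets}
\label{sec:discussion}

\mypar{The size of gadgets} The following consequence needs no complexity assumption.

\begin{cor}\label{cor:size}
Fix a computable function $f$, an integer $B\ge2$ and a rational $\eps\in(0,1)$. There is a Boolean predicate $P$, of some arity $n$, for which $(1,\eps)$-approximation is NP-hard with two occurrences, although every instance with $B$ occurrences and at most $f(n)$ clauses is satisfiable.
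\end{cor}

\begin{proof}
Otherwise we could decide whether $M$ halts. We would compute $P$ by Theorem~\ref{thm:boolean} and look for an unsatisfiable instance with $B$ occurrences and at most $f(n)$ clauses.
\end{proof}

Fix a source problem and one NO instance of it, with $n_0$ variables and clauses in total. A reduction that replaces each variable and clause by at most $s$ clauses maps it to an unsatisfiable instance with at most $sn_0$ clauses. So every such reduction to $B$-occurrence instances of $P$ has $s>f(n)/n_0$, however weak the hardness factor it proves. Thus the size bound of~\cite{TSSW} has no analogue at bounded occurrence.

\mypar{The best use of a given gadget} Let $K$ be a multigraph with some terminal vertices and one further global vertex, as in the gadgets of~\cite{NRT}. A \emph{wiring} of $K$ takes copies of $K$, identifies all their global vertices, and identifies some disjoint pairs of terminals, each pair from two different copies. The division into copies is part of the input.

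\begin{cor}
Unless $\mathsf{P}=\mathsf{NP}$, no algorithm takes $K$ and a rational $\delta>0$ and computes, within $\delta$, the approximation threshold of MAX-CUT on wirings of $K$.
\end{cor}

\begin{proof}
Take $P$ from Theorem~\ref{thm:boolean} with $B=2$ and $\eps=1/2$. The standard reduction from circuits gives $r$ not-all-equal constraints, on triples of distinct variables from $x$, $y$ and a variable $g$, such that $P(x)=1$ if and only if some $y$ satisfies them all with $g=0$. Let $K$ have one triangle per constraint, terminals $x$ and global vertex $g$. Wirings of $K$ correspond to instances of $P$ with two occurrences.

In a cut we may assume $g=0$. A triangle contributes $2$ if its constraint holds and $0$ otherwise. So the threshold is $1$ if $M$ does not halt, and at most $1-1/(2r)$ if it does. Take $\delta=1/(5r)$.
\end{proof}

\mypar{Concluding remarks} When our problems are hard, a finite structure that can be checked by brute force proves it, and an unbounded search will find that structure. What cannot exist is a general rule for stopping. A search that has stalled at small sizes can be as far from the truth as possible.

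Our predicates are built for the purpose, and we prove nothing about the threshold of metric TSP or of MAX-CUT on cubic graphs. We also leave open whether some single language has a threshold that is an uncomputable real number.

\appendix

\section{Proof of Theorem~\ref{thm:core}}
\label{app:core}

\subsection{A game with small entangled value}

The \emph{entangled value} $\omega^*$ of a two-player game is the supremum of the winning probability over finite-dimensional shared states and local measurements. The \emph{synchronous value} $\omega^s$ is the supremum over strategies of the following form. Each question $x$ has a projective measurement $(P^x_a)_a$ on a common finite-dimensional space, and the answers $(a,b)$ to $(x,y)$ have probability $\|P^x_aP^y_b\|^2$. Here $\|A\|^2=\tr(A^*A)/\dim$. We use three known results.

\begin{thm}[{\cite[Theorems 1.1 and 2.31]{BCV}}]\label{thm:bcv}
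From a Turing machine $M$ one can compute a finite game with the following properties. The answers to a question $x$ are the elements of $\{\pm1\}^{S_x}$, where the sets $S_x$ are disjoint. Write $E$ for the support of the question distribution.
\begin{enumerate}
\item If $M$ halts, there are a nonempty finite set $\Omega$, a fixed-point-free involution $J$ of $\Omega$, and permutations $\sigma_v$ for $v\in\bigcup_xS_x$ that square to the identity and commute with $J$. For each $(x,y)\in E$, the $\sigma_v$ with $v\in S_x\cup S_y$ commute, and each of their joint eigenvalues on $\{f\in\R^\Omega:f\circ J=-f\}$ is an accepted pair of answers.
\item If $M$ does not halt, the synchronous value is at most $1/2$.
\end{enumerate}
\end{thm}

Item 1 spells out what~\cite{BCV} call a perfect permutation strategy that commutes along edges. We do not need the further properties of their games.

\begin{thm}[\cite{Vid}]\label{thm:sync}
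There are absolute constants $C,c>0$ with the following property. Consider a game whose two questions are uniform and independent in a set of size $n$, and which rejects different answers to equal questions. If $\omega^*>1-\lambda$, then $\omega^s\ge1-C(n\lambda)^c$.
\end{thm}

\begin{thm}[\cite{JPY}]\label{thm:rep}
If a game $\calG$ has independent questions, at most $a\ge2$ answers per player, and $\omega^*(\calG)\le1-\lambda$, then its $j$-fold parallel repetition has $\omega^*(\calG^j)\le(1-\lambda^3)^{\Omega(j/\log a)}$.
\end{thm}

Let $\GG$ be the elementary abelian $2$-group with basis $\{J\}\cup\bigcup_xS_x$. For $e=(x,y)\in E$, let $G_e$ be the subgroup generated by $J$, $S_x$ and $S_y$. A character $\chi$ of $G_e$ is \emph{odd} if $\chi(J)=-1$. It is \emph{winning} if it is odd and its values on $S_x$ and $S_y$ form an accepted pair of answers. An action of $G_e$ on a finite set $F$ is \emph{legal} if every odd character occurring in $\R^F$ is winning. If $M$ halts, all the $G_e$ act legally on $\Omega$, and any two of these actions agree on the intersection of the groups.

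In the \emph{consistency game} $\calG$, the players receive uniform independent $e,e'\in E$ and return characters of $G_e$ and $G_{e'}$. They win if both characters are winning and they agree on $G_e\cap G_{e'}$.

\begin{lem}\label{lem:game}
From $M$ and a rational $\delta>0$ one can compute $k\ge1$ such that, if $M$ does not halt, then $\E_A\,\omega^*(\calG^{|A|})\le\delta$ for a uniformly random subset $A\subseteq[k]$. Here $\omega^*(\calG^0)=1$.
\end{lem}

\begin{proof}
Suppose $M$ does not halt. Take a synchronous strategy $(P^e)$ for $\calG$ that loses with probability at most $\xi$ on each pair of questions. For each question $x$ of the original game, fix some $e(x)\in E$ containing $x$, and let $P^x$ be the marginal of $P^{e(x)}$ on $S_x$.

Fix $e=(x,y)\in E$, and let $R^x,R^y$ be the marginals of $P^e$. Then $\sum_a\|P^x_a-R^x_a\|^2\le2\xi$, and likewise for $y$. Also, the sum of $\|R^x_aR^y_b\|^2$ over rejected pairs $(a,b)$ is at most $\xi$. Write
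\[
P^x_aP^y_b=R^x_aR^y_b+(P^x_a-R^x_a)P^y_b+R^x_a(P^y_b-R^y_b).
\]
By the triangle inequality in $\ell^2$, the sum of $\|P^x_aP^y_b\|^2$ over rejected pairs is at most $(\sqrt\xi+2\sqrt{2\xi})^2\le16\xi$. Theorem~\ref{thm:bcv} gives $\xi\ge1/32$, and hence $\omega^s(\calG)\le1-1/(32|E|^2)$.

Theorem~\ref{thm:sync} now gives a computable $\lambda>0$ with $\omega^*(\calG)\le1-\lambda$. Theorem~\ref{thm:rep} gives a computable $j_0$ with $\omega^*(\calG^j)\le\delta/2$ for all $j\ge j_0$. Choose $k$ so that $\Pr[|A|<j_0]\le\delta/2$.
\end{proof}

\subsection{From forbidden patterns to constraints}

Fix finite sets of labels and colors. A \emph{pattern} is a connected digraph with labeled arcs, colored vertices and at least one arc. Connectivity and distances ignore directions. A pattern \emph{occurs} in a colored instance if some map of its vertices, not necessarily injective, preserves colors and labeled arcs. Given a finite family of patterns, call a coloring \emph{good} if none of them occurs.

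The next lemma is essentially due to H\"aggkvist and Hell~\cite{HH} and, with colors, to Dantchev and Madelaine~\cite{DM}. We include a proof.

\begin{lem}\label{lem:patterns}
From a finite family of patterns and an integer $\Delta$ one can compute a nonempty alphabet $\Sigma$ and relations $R_\ell\subseteq\Sigma^2$ such that:
\begin{enumerate}[(i)]
\item Every satisfiable instance has a good coloring.
\item From a good coloring of an instance of maximum degree at most $\Delta$, a satisfying assignment can be computed in polynomial time.
\end{enumerate}
\end{lem}

\begin{proof}
Let the patterns have at most $r$ vertices, and put $N=(\Delta+1)^{2r+2}$. A \emph{name} is a number in $[N]$ together with a color. An element of $\Sigma$ is a tuple $(a,K_0,\dots,K_r)$, where $a$ is a name, $K_0\subseteq\dots\subseteq K_r$ are sets of labeled arcs between names, and no pattern occurs in $K_r$. The relation $R_\ell$ holds between $(a,K_0,\dots,K_r)$ and $(a',K_0',\dots,K_r')$ if the arc $a\to a'$ labeled $\ell$ lies in $K_0\cap K_0'$, and
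\[
K_j\subseteq K'_{j+1},\qquad K'_j\subseteq K_{j+1}\qquad\text{for all }j<r.
\]

For (i), give each vertex the color of its name. If a pattern occurred, the names would map it into the set $K_r$ of any of its vertices, which is impossible.

For (ii), greedily number the vertices so that any two within distance $2r+2$ get different numbers. This gives each vertex a name. At $v$, let $K_j$ be the image under the names of the arcs with an endpoint within distance $j$ of $v$. Names are distinct on the ball of radius $r+1$, so a pattern in $K_r$ would occur in the instance. All the relations hold.
\end{proof}

\subsection{Description of the language}

Put $\eta=\eps^4/2$, and take $k$ from Lemma~\ref{lem:game} with $\delta=\eta/b^4$. Let $D\ge D_0$ be a common multiple of $|E|^k$ and $|\GG|^k$. Assign to each port $p\in[D]$ a vector $(e_1(p),\dots,e_k(p))\in E^k$, using all vectors equally often. Define
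\[
G_p=G_{e_1(p)}\times\dots\times G_{e_k(p)}\le\GG^k,\qquad Z=\langle J\rangle^k.
\]
The group $Z$ lies in every $G_p$. We write it additively.

\begin{itemize}
\item \textbf{Tiles.} A \emph{tile} for $p$ is an action $\tau$ of $G_p$ on $[D]\times Z$ in which $Z$ translates the second coordinate and each of the $k$ factors acts legally.
\item \textbf{Labels.} A label is a triple $(p,\tau,i)$, where $\tau$ is a tile for $p$ and $i\in[D]$. Its tail port is $p$ and its head port is $i$.
\item \textbf{Types.} A \emph{type} is a triple $(p,p',g)$ with $g\in G_p\cap G_{p'}$. The distribution $\nu$ on types picks $p,p'$ uniformly and independently, and then picks $g$ uniformly.
\item \textbf{Squares.} A \emph{square of type $(p,p',g)$ between $u$ and $u'$} consists of four arcs
\[
u\xrightarrow{(p,\tau,i)}v,\qquad u'\xrightarrow{(p,\tau,j)}v,\qquad
u\xrightarrow{(p',\tau',i')}v',\qquad u'\xrightarrow{(p',\tau',j')}v'
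\]
such that, for some $z\in Z$, the element $g$ maps $(i,0)$ to $(j,z)$ under $\tau$ and maps $(i',0)$ to $(j',z)$ under $\tau'$. Vertices and arcs may coincide. The definition is symmetric in $u$ and $u'$, since $g$ and $z$ commute and square to the identity.
\item \textbf{Colors and patterns.} A color is a set $W$ of types with $\nu(W)\le\eta$. The patterns are the colored squares whose type lies in neither the color of $u$ nor the color of $u'$.
\end{itemize}
The relations are those of Lemma~\ref{lem:patterns} with $\Delta=bD$. All of this is computable from $M$, $\eps$, $b$ and $D_0$.

\subsection{The halting case}

Take $D$ disjoint copies of $\Omega^k$. Every $G_p$ acts on this set, with legal factors, and the actions agree on intersections. Since $Z$ acts freely, a choice of orbit representatives identifies the set with $U\times Z$. Each $G_p$ then also acts on $U$.

The orbit sizes of $G_p$ on $U$ divide $D$, and the number of orbits of each size is a multiple of $D$. So $U$ can be partitioned into $G_p$-invariant blocks of size $D$. Enumerating a block as $u_1,\dots,u_D$ turns the action on $\{u_1,\dots,u_D\}\times Z$ into a tile $\tau$. Create a vertex $v$ for the block, with arcs $u_i\to v$ labeled $(p,\tau,i)$. Doing this for all ports and blocks gives a full instance $X$, whose arcs correspond to the pairs $(u,p)\in U\times[D]$.

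Suppose an assignment satisfies a $\beta$ fraction of the arcs. Let $S_p$ be the set of $u$ whose arc at port $p$ is satisfied. By Lemma~\ref{lem:patterns}(i), the subinstance of satisfied arcs has a good coloring $(W_u)$. Draw $u\in U$ uniformly and $t=(p,p',g)$ from $\nu$, and consider the event
\[
\mathcal{E}=\{u\text{ and }gu\text{ both lie in }S_p\cap S_{p'}\}.
\]
The two actions agree on $g$, so on $\mathcal{E}$ there is a satisfied square of type $t$ between $u$ and $gu$. Hence $t\in W_u\cup W_{gu}$. Each of $u$ and $gu$ is uniform and independent of $t$, so $\Pr[\mathcal{E}]\le2\eta$.

Averaging over a group is an orthogonal projection that fixes constants. So for fixed $p,p'$ and any $S\subseteq U$ we have $\Pr_{u,g}[u,gu\in S]\ge(|S|/|U|)^2$. Two uses of Cauchy--Schwarz give
\[
\Pr[\mathcal{E}]\ge\Big(\E_{p,p'}\frac{|S_p\cap S_{p'}|}{|U|}\Big)^2
=\Big(\E_u\big(\Pr_p[u\in S_p]\big)^2\Big)^2\ge\beta^4.
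\]
Thus $\beta^4\le2\eta=\eps^4$, and $\val(X)\le\eps$.

\subsection{The non-halting case}

Fix a $b$-bounded instance. For a set $U$ of vertices and $u\in U$, let $W(u,U)$ be the set of types of squares between $u$ and a vertex of $U$. The other two vertices of the square are unrestricted.

\begin{claim}\label{claim:peel}
For every nonempty $U$ we have $\sum_{u\in U}\nu(W(u,U))\le\eta|U|$.
\end{claim}

\begin{proof}
Let $\calH=\R^{U\times Z}$. For a port $p$, let $F_p$ be the set of quadruples $(v,\tau,i,y)$, where $v$ is a vertex, $\tau$ is a tile for $p$, and $(i,y)\in[D]\times Z$. The group $G_p$ acts on $F_p$ by applying $\tau$ to $(i,y)$. Write the resulting permutation matrices as $\rho_p(g)=\sum_\chi\chi(g)\Pi^p_\chi$, where $\Pi^p_\chi$ projects onto the eigenspace of the character $\chi$. Define $T_p:\calH\to\R^{F_p}$ by
\[
T_p\,\mathbf{e}_{u,y}=\sum_{\text{arcs }u\to v\text{ labeled }(p,\tau,i)}\mathbf{e}_{v,\tau,i,y}.
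\]
This matrix is nonnegative with row and column sums at most $b$, so its operator norm is at most $b$. It commutes with the action of $Z$.

\mypar{Squares are counted by a trace} The matrix $N_p(g)=T_p^\top\rho_p(g)T_p$ is symmetric and nonnegative. Suppose there is a square of type $(p,p',g)$ between $u,u'\in U$, with shift $z$. Then for each $y\in Z$, both $N_p(g)$ and $N_{p'}(g)$ have an entry at least $1$ in row $(u',y+z)$ and column $(u,y)$. Therefore
\begin{equation}\label{eq:count}
2^k\sum_{u\in U}\nu(W(u,U))\le\E_{(p,p',g)\sim\nu}\,\tr\big(N_p(g)N_{p'}(g)\big).
\end{equation}
Put $Q^p_\chi=b^{-2}T_p^\top\Pi^p_\chi T_p$. Write $\chi\equiv\chi'$ if the two characters agree on $G_p\cap G_{p'}$. By orthogonality of characters, the right side of~\eqref{eq:count} equals
\begin{equation}\label{eq:trace}
b^4\;\E_{p,p'}\sum_{\chi\equiv\chi'}\tr\big(Q^p_\chi Q^{p'}_{\chi'}\big).
\end{equation}

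\mypar{The trace is bounded by a winning probability} For $\chi=(\chi_1,\dots,\chi_k)$, let $A(\chi)$ be the set of $j$ for which $\chi_j$ is odd. Under $Z$, the space $\calH$ splits into eigenspaces $\calH_A$ for $A\subseteq[k]$, each of dimension $|U|$. The matrix $Q^p_\chi$ is positive semidefinite and supported on $\calH_{A(\chi)}$, and $\sum_\chi Q^p_\chi\preceq\mathrm{Id}$. If $Q^p_\chi\ne0$, legality of the tiles implies that $\chi_j$ is winning for all $j\in A(\chi)$.

Fix $A$, and consider the following strategy for $\calG^{|A|}$. The players share the maximally entangled state defined by a real orthonormal basis of $\calH_A$. On questions $(e_j)_{j\in A}$, a player picks a uniformly random port $p$ with $e_j(p)=e_j$ for all $j\in A$. The player measures with the operators $Q^p_\chi$ having $A(\chi)=A$, together with one extra outcome that makes them sum to the identity. On outcome $\chi$, the answer is $(\chi_j)_{j\in A}$.

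The two ports are uniform and independent. The operators are real and symmetric, so the outcomes $(\chi,\chi')$ have probability $\tr(Q^p_\chi Q^{p'}_{\chi'})/|U|$. The players win whenever $\chi\equiv\chi'$. Hence the terms of~\eqref{eq:trace} with $A(\chi)=A$ contribute at most $b^4|U|\,\omega^*(\calG^{|A|})$.

Summing over $A$ and using Lemma~\ref{lem:game}, we bound~\eqref{eq:trace} by $2^k\eta|U|$. With~\eqref{eq:count}, this proves the claim.
\end{proof}

Start with $U$ equal to the whole vertex set. By Claim~\ref{claim:peel}, some $u\in U$ has $\nu(W(u,U))\le\eta$. Give it the color $W(u,U)$, remove it from $U$, and repeat. This takes polynomial time. For any square between $u$ and $u'$, the first of the two to be removed has the type of the square in its color. So the coloring is good, and Lemma~\ref{lem:patterns}(ii) yields a satisfying assignment. This proves Theorem~\ref{thm:core}. \qed

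\section{Proof of Theorem~\ref{thm:boolean}}
\label{app:boolean}

For an instance $I$ with binary constraints, let $\ind(I)$ be the largest fraction of vertices that induce a satisfiable subinstance. Our source of hardness is a standard form of Label Cover.

\begin{lem}\label{lem:lc}
From a rational $\zeta>0$ one can compute a degree $d'$ and an alphabet $\Sigma_0$ with the following property. For loopless $d'$-regular instances $I$ with binary constraints over $\Sigma_0$, it is NP-hard to distinguish satisfiable instances from those with $\ind(I)\le\zeta$.
\end{lem}

\begin{proof}
By~\cite{ALMSS,Fei,Raz}, it is NP-hard to distinguish value $1$ from value at most $\zeta$ for projection games on simple biregular graphs, with degrees and alphabets computable from $\zeta$. Join two distinct left vertices once for each common neighbor, and require their projections to that neighbor to agree. This preserves satisfiability. If a set of left vertices induces a satisfiable subinstance, the common projections satisfy all edges of the game incident to that set.
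\end{proof}

\subsection{Overlaying copies of the gadget}

\begin{lem}\label{lem:overlay}
From a rational $\zeta\in(0,1)$ one can compute $t$ with the following property. Let $X$ be a full instance with $\val(X)\le\zeta^2/3$. Then there are instances $X_1,\dots,X_t$ on a common vertex set $[N]$, each a disjoint union of copies of $X$, such that no set of at least $\zeta N$ vertices induces a satisfiable subinstance in all of them.
\end{lem}

\begin{proof}
Take many disjoint copies of $X$, with $N$ vertices in total. Place them on $[N]$ by $t$ independent uniformly random bijections. Fix a set $S$ of size at least $\zeta N$. For large $N$, the fraction of arcs of $X_j$ inside $S$ has mean at least $\zeta^2/2$. Since $X$ is regular, a transposition changes this fraction by at most $2/N$.

By the bounded differences inequality for permutations~\cite{McD}, the fraction is at most $\zeta^2/3$ with probability at most $\exp(-c\zeta^4N)$, for an absolute $c>0$. If it exceeds $\zeta^2/3$, then $X_j[S]$ is unsatisfiable. Take $t\ge1/(c\zeta^4)$ and a union bound over the at most $2^N$ sets.
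\end{proof}

\subsection{Writing messages on overlapping blocks of bits}

A \emph{block} is an ordered $m$-tuple of distinct variables with values in $\{\pm1\}$. Put $\gamma=1/(16B)$. Two blocks are \emph{aligned} if they have the same variable in the same position for at least $\gamma m$ positions. If every variable lies in at most $B$ blocks, then each block is aligned with at most $B/\gamma=16B^2$ blocks, itself included.

\begin{lem}\label{lem:broadcast}
From $B$ and a finite set $\Lambda$ one can compute $m$ and a map $L:\{\pm1\}^m\to2^\Lambda$ with the following property. Given a list of blocks in which every variable appears at most $B$ times, and a message $\sigma_T\in\Lambda$ for each block $T$, one can find in polynomial time an assignment $z$ such that, for all $T$,
\[
\sigma_T\in L(z_T)\subseteq\{\sigma_{T'}:T'\text{ is aligned with }T\}.
\]
\end{lem}

\begin{proof}
Let $r$ be large and $m=r^{10}$. We first find graphs $H_\sigma$ on $[m]$, for $\sigma\in\Lambda$, with two properties. The second is a variant of the robust self-ordering of Goldreich and Wigderson~\cite{GW}.
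\begin{enumerate}[(a)]
\item All degrees lie between $r/2$ and $2r$.
\item Let $\pi:A\to[m]$ be an injection with $A\subseteq[m]$. Suppose that $\sigma\ne\sigma'$, or that $\pi$ has fewer than $\gamma m$ fixed points. Then $\pi$ maps at most $2\gamma r|A|$ edges of $H_{\sigma'}[A]$ to edges of $H_\sigma$.
\end{enumerate}

\mypar{Choosing the graphs} Include each edge in each graph independently with probability $r/m$. By Chernoff's bound, the following hold with probability $1-o(1)$ as $r\to\infty$: property (a) holds, and every set $F$ with $|F|<\gamma m$ spans at most $\gamma r|F|$ edges in each graph. For the latter, one set fails in one graph with probability at most $\exp(-\gamma r|F|/6)$, and there are at most $m^{|F|}$ sets of that size.

Fix $\sigma,\sigma',\pi$ and put $s=|A|\ge1$. Consider the event that there are $3s$ pairs $e\subseteq A$ for which the $6s$ statements $e\in H_{\sigma'}$ and $\pi(e)\in H_\sigma$ are distinct and all true. Its probability is at most
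\[
\binom{s^2}{3s}\Big(\frac rm\Big)^{6s}\le\Big(\frac{r^2}{m}\Big)^{3s}=m^{-2.4s}.
\]
There are at most $m^{2s}$ choices of $\pi$, so with probability $1-o(1)$ no such event occurs.

Since $e\mapsto\pi(e)$ is injective, each $e$ shares a statement with at most two other pairs. So at most $9s$ edges are mapped to edges, apart from those with $\sigma=\sigma'$ and $\pi(e)=e$. Among the latter, at most $s/2$ have their ends swapped. Under the hypothesis of (b), at most $\gamma rs$ join two fixed points. The total is at most $2\gamma rs$ for large $r$, which gives (b).

\mypar{Reading} For $w\in\{\pm1\}^m$ define
\[
S_\sigma(w)=(2Br)^2\sum_{ij\in H_\sigma}w_iw_j,\qquad L(w)=\{\sigma:S_\sigma(w)\ge3rm/16\}.
\]

\mypar{Writing} Give every variable $2Br$ slots. For each block $T$ and each edge $ij$ of $H_{\sigma_T}$, draw an independent uniform sign, and put it in one slot of the variable $T_i$ and one slot of the variable $T_j$. There is room by (a). Fill the remaining slots with independent uniform signs. Each variable independently takes the value in a uniformly random one of its slots.

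For a block $T'$, let $\pi_{T'}$ send the position in $T'$ of each variable shared with $T$ to its position in $T$. Then
\[
\E\,S_\sigma(z_T)=\sum_{T'}\big|\{e\in H_{\sigma_{T'}}:\pi_{T'}(e)\text{ is defined and lies in }H_\sigma\}\big|.
\]
If $\sigma=\sigma_T$, the term $T'=T$ is at least $rm/4$. If $\sigma$ is not the message of any block aligned with $T$, then (b) applies to every term. The domains of the maps $\pi_{T'}$ have total size at most $Bm$, so in this case the mean is at most $2\gamma rBm=rm/8$. It therefore suffices that every $S_\sigma(z_T)$ differ from its mean by less than $rm/16$.

Each $S_\sigma(z_T)$ depends on $O(rm)$ independent choices, where constants may depend on $B$ and $\Lambda$. A choice affects at most two variables, so it changes $S_\sigma(z_T)$ by $O(r^3)$. By bounded differences~\cite{McD}, a deviation of $rm/16$ has probability $\exp(-\Omega(m/r^5))=\exp(-\Omega(r^5))$. Each of these bad events shares a choice with at most $h=O(rm)$ others.

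For large $r$ the probability is below $1/(4(h+1))$. Here $h$ and the number of choices per event do not depend on the list of blocks. Under these conditions, the deterministic local lemma of Moser and Tardos~\cite[Theorem 1.4]{MT} avoids all bad events in polynomial time. Finally, a suitable $r$ and graphs satisfying (a) and (b) can be found by exhaustive search.
\end{proof}

\subsection{Description of the predicate}

Put $\zeta=\eps/2$. Apply Theorem~\ref{thm:core} with value bound $\zeta^2/3$, $b=16B^2$ and $D_0=1$, obtaining $\Sigma$, $D$ and the relations $R_\ell$. Take $d'$ and $\Sigma_0$ from Lemma~\ref{lem:lc}, and $t$ from Lemma~\ref{lem:overlay}. An \emph{end} is a pair $(\ell,\mathrm{tail})$ or $(\ell,\mathrm{head})$, and $\bar a$ denotes the end opposite to $a$. Apply Lemma~\ref{lem:broadcast} with the messages $(a,s)$, where $a$ is an end and $s\in\Sigma$.

\begin{itemize}
\item \textbf{Gadget predicates.} Such a predicate is specified by choosing, for each $p\in[D]$, an end $a_p$ whose port is $p$. It reads $D$ disjoint blocks $w_1,\dots,w_D$. It holds if there is $s\in\Sigma$ such that two conditions hold for every $p$. First, $(a_p,s)\in L(w_p)$. Second, whenever $(\bar a_p,s')\in L(w_p)$, the value $s$ at $a_p$ and the value $s'$ at $\bar a_p$ satisfy the relation of that label.
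\item \textbf{Source predicates.} Such a predicate is specified by $d'$ binary relations on $\Sigma_0$ and one coordinate of each. It reads $d'$ disjoint bit strings, each encoding a pair in $\Sigma_0^2$. It holds if each pair lies in its relation and the chosen coordinates are all equal.
\item \textbf{Factors.} A \emph{factor} has the form $C\vee(C_1\wedge\dots\wedge C_t)$, where $C$ is a source predicate, the $C_j$ are gadget predicates, and all of them read disjoint arguments.
\end{itemize}
There are finitely many factors. The predicate $P$ is the conjunction of all of them, on disjoint arguments. (If there are none, no full instance exists, so $M$ does not halt and we take $P$ to be constantly true.) By Lemma~\ref{lem:broadcast} applied to a single block, $L$ takes every singleton value. So every gadget predicate, and hence every factor, is satisfiable on its own.

\begin{proof}[Proof of Theorem~\ref{thm:boolean}]
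\textbf{Non-halting case.} Take an instance of $P$ with $B$ occurrences. We satisfy every gadget predicate in every clause. Their blocks contain each variable at most $B$ times.

Form a ported instance with one vertex for each appearance of a gadget predicate. For every two aligned blocks whose ends are $(\ell,\mathrm{tail})$ and $(\ell,\mathrm{head})$, add an arc labeled $\ell$ between their vertices. This instance is $16B^2$-bounded, so we can satisfy it in polynomial time.

Give each block the message consisting of its end and the value of its vertex, and apply Lemma~\ref{lem:broadcast}. The list of each block contains its own message. Any message in the list with the opposite end comes from an aligned block, and the corresponding arc is satisfied. So all gadget predicates hold, and hence so do all clauses.

\smallskip\noindent\textbf{Halting case.} Fix $X$ from Theorem~\ref{thm:core}, and $X_1,\dots,X_t$ on $[N]$ from Lemma~\ref{lem:overlay}. These finite objects are built into the reduction.

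Given $I$ as in Lemma~\ref{lem:lc}, create one clause for each element of $V(I)\times[N]$. Place a copy of $I$ on each set $V(I)\times\{j\}$, and copies of $X_1,\dots,X_t$ on each set $\{v\}\times[N]$. Every arc gets its own string of bits, shared by its two endpoints. In each clause, the factor that describes its incident arcs reads these strings. All other factors read fresh variables. Every variable occurs at most twice, and the variables in a clause are distinct.

If $I$ is satisfiable, we satisfy the designated factor of every clause through its source predicate, and the other factors through their fresh variables.

Now suppose $\ind(I)\le\zeta$, and fix an assignment. In each copy of $I$, the vertices whose source predicate holds induce a satisfiable subinstance. So at most a $\zeta$ fraction of the designated factors hold in this way.

If the gadget predicates at both ends of an arc hold, their witnesses $s$ satisfy the arc, because each end finds the message of the other in their common list. So the vertices at which all $t$ gadget predicates hold induce satisfiable subinstances of $X_1,\dots,X_t$. By Lemma~\ref{lem:overlay}, they form less than a $\zeta$ fraction. Hence at most a $2\zeta=\eps$ fraction of the clauses hold.
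\end{proof}

\section{Proof of Theorem~\ref{thm:cubic}}
\label{app:cubic}

By~\cite{Fri}, there are absolute constants $d$ and $D_0$ such that, for each even $D\ge D_0$, some simple $d$-regular graph on $[D]$ has all nontrivial eigenvalues at most $d/20$ in absolute value. Let $\Gamma_0$ be the language of Theorem~\ref{thm:core} for $\eps=1/2$, $b=1$ and this $D_0$. Write $\Sigma$ for its alphabet and $D$ for its number of ports. Find such a graph $Y$ on $[D]$ by exhaustive search. By the expander mixing lemma, the number $e(A)$ of edges inside a set $A$ satisfies
\begin{equation}\label{eq:mixing}
2e(A)\le d|A|\,\big(|A|/D+1/20\big).
\end{equation}

We modify the language in four steps. In this appendix, a ported language is \emph{easy} if its $1$-bounded instances form a trivial class.

\subsection{Reducing to a constant number of ports}

A \emph{core} is a nonempty set $A\subseteq[D]$ for which $Y[A]$ has minimum degree at least $0.9d$. By~\eqref{eq:mixing}, a core has at least $0.85D$ vertices, so any three cores intersect. For cores $A,A'$, each component of $Y[A\cap A']$ has minimum degree at least $0.8d$, and so has at least $0.75D$ vertices. Hence $Y[A\cap A']$ is connected. In particular, so is $Y[A]$.

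\begin{claim}\label{claim:core}
For each $R\subseteq[D]$ there is a set $A$, disjoint from $R$, that is either a core or empty and has $D-|A|\le40|R|$.
\end{claim}

\begin{proof}
If $R$ is empty take $A=[D]$, and if $|R|>D/40$ take $A=\emptyset$. Otherwise start from $R$, and repeatedly add a vertex with more than $d/10$ neighbors in the current set. After $|R|$ additions we would have $2|R|\le D/20$ vertices spanning more than $d|R|/10$ edges, contrary to~\eqref{eq:mixing}. So the process stops earlier, and the complement of the final set is the required core.
\end{proof}

Define a language $\Gamma_1$ with $d+1$ ports as follows. Orient $Y$, and number the edges at each vertex by $[d]$. Each edge of $Y$ is a label, whose ports are its numbers at its two ends. Each label of $\Gamma_0$ is also a label, and now uses port $d+1$ at both ends. A color is a vector in $(\Sigma\cup\{*\})^{[D]}$, and $c(w)$ denotes the color of $w$. There are two kinds of pattern.
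\begin{enumerate}[(i)]
\item A single arc $w\to w'$ with a label $\ell$ of $\Gamma_0$ whose original ports are $(p,p')$, colored so that $(c(w)_p,c(w')_{p'})\in\Sigma^2\setminus R_\ell$.
\item The graph $Y[A]$ for a core $A$, with each edge labeled by itself, colored so that the entries $c(p)_p$ for $p\in A$ are not all equal to one element of $\Sigma$.
\end{enumerate}
Lemma~\ref{lem:patterns} with $\Delta=d+1$ gives the relations and the alphabet $\Sigma_1$.

\begin{lem}\label{lem:ports}
If $M$ does not halt, then $\Gamma_1$ is easy. If $M$ halts, then $\Gamma_1$ has a full instance $X'$ with $\ind(X')\le1-1/160$.
\end{lem}

\begin{proof}
Suppose $M$ does not halt, and let $I$ be a $1$-bounded instance. A \emph{section} is a label-preserving homomorphism $s:Y[A]\to I$ for a core $A$, viewed as a set of pairs $(p,s(p))$. All sections can be listed in polynomial time.

If two sections share a pair, they agree on the whole intersection of their cores. This is because that intersection is connected and each port of $I$ is occupied at most once. Since any three cores intersect, sharing a pair is an equivalence relation. The union of a class contains at most one pair $(p,w)$ for each $p$, and different classes have disjoint unions.

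Form an instance of $\Gamma_0$ whose vertices are the classes. Consider an arc $w\to w'$ of $I$ with a label $\ell$ of $\Gamma_0$ and original ports $(p,p')$. If $(p,w)$ and $(p',w')$ both belong to classes, join these classes by an arc labeled $\ell$. Every use of port $p$ of a class comes from port $d+1$ of one vertex of $I$. So this instance is $1$-bounded, and we can satisfy it.

Let $c(w)_p$ be the value of the class containing $(p,w)$, or $*$ if there is none. No pattern occurs, so Lemma~\ref{lem:patterns}(ii) satisfies $I$.

Now suppose $M$ halts. Take a full instance $X$ of $\Gamma_0$ with $m$ arcs and value at most $1/2$. Replace each vertex $v$ by a copy of $Y$, and attach the arc at port $p$ of $v$ to vertex $p$ of that copy. The result $X'$ is full and has $2m$ vertices.

Suppose that deleting a set $R$ of vertices makes $X'$ satisfiable, and take a good coloring of what remains. Apply Claim~\ref{claim:core} in each copy of $Y$. On each resulting core, pattern (ii) forces a common value in $\Sigma$, which we give to the corresponding vertex of $X$. By pattern (i), this satisfies every arc of $X$ with both ends in cores. At most $40|R|$ other arcs remain. So $40|R|\ge m/2$, that is, $|R|\ge2m/160$.
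\end{proof}

\subsection{Attaching the source problem}

Take $d'$ and $\Sigma_0$ from Lemma~\ref{lem:lc} with $\zeta=1/320$. The number $\Delta=d+1+d'$ is an absolute constant. The language $\Gamma_2$ has $\Delta$ ports and alphabet $\Sigma_2=\Sigma_1\sqcup\Sigma_0$. It has the labels of $\Gamma_1$, and one label for each binary relation on $\Sigma_0$ and each ordered pair of the $d'$ new ports. An arc is violated only if both values lie in the original alphabet of its relation and fail that relation.

If $\Gamma_1$ is easy then so is $\Gamma_2$, using values in $\Sigma_1$ only.

If $M$ halts, map an instance $I$ of Lemma~\ref{lem:lc} to an instance $I_2$ on $V(I)\times V(X')$. Each row carries a copy of $X'$, and each column carries a copy of $I$ on the new ports. Then $I_2$ is full, and it is satisfiable if $I$ is. Counting vertices with values in $\Sigma_1$ and in $\Sigma_0$ separately gives $\ind(I_2)\le\ind(X')+\ind(I)$. In the NO case this is at most $1-1/320$.

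\subsection{Reducing to three ports}

The language $\Gamma_3$ has three ports and alphabet $\Sigma_2^{[\Delta]}$. Writing $c$ and $c'$ for the values at the tail and head of an arc, its labels are as follows.
\begin{itemize}
\item For $1\le j<\Delta$, a label $j$ with ports $(1,2)$, which requires $c_j=c'_{j+1}$.
\item A dummy label with ports $(1,2)$, which is always satisfied.
\item For each label $\ell$ of $\Gamma_2$ with ports $(p,p')$, a label with ports $(3,3)$, which requires $(c_p,c'_{p'})\in R_\ell$.
\end{itemize}

In a $1$-bounded instance, link $(j,w)$ to $(j+1,w')$ for each arc $w\to w'$ labeled $j$. The components are paths along which the first coordinate increases, so each has at most one pair for each $j$. The arcs on port $3$ therefore define a $1$-bounded instance of $\Gamma_2$ on the components. A solution of it gives a solution of the original instance. So if $\Gamma_2$ is easy, then so is $\Gamma_3$.

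In $I_2$, replace each vertex $v$ by a directed cycle $v_1,\dots,v_\Delta$, whose arcs are labeled $1,\dots,\Delta-1$ and dummy in that order. Attach the arc at port $p$ of $v$ to $v_p$. The resulting instance $I_3$ is full, and it is satisfiable if $I_2$ is. In any satisfiable induced subinstance of $I_3$, the intact cycles give a satisfiable induced subinstance of $I_2$. So $\ind(I_3)\le1-1/(320\Delta)$ in the NO case.

\subsection{Removing the ports}

The final language $\Gamma$ has one predicate for each label of $\Gamma_3$, and three extra values $\bot_1,\bot_2,\bot_3$. An arc is violated if, at one of its ends, it occupies port $p$ of a vertex with value $\bot_p$. Otherwise it is satisfied if either end has an extra value. In the remaining case, the relation of $\Gamma_3$ decides.

Suppose $M$ does not halt, and take an instance with three occurrences. Give each vertex that has an unoccupied port $p$ the value $\bot_p$. This satisfies all arcs at these vertices. Every other vertex has each of its three ports occupied exactly once. These vertices induce a $1$-bounded instance of $\Gamma_3$, which we satisfy in polynomial time.

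Suppose $M$ halts. View $I_3$ as an instance of $\Gamma$ on a cubic graph with $n$ vertices. It is satisfiable in the YES case. In the NO case, fix an assignment. Since $I_3$ is full, each vertex with an extra value lies on a violated arc. Deleting the endpoints of all violated arcs therefore leaves a satisfiable instance of $\Gamma_3$. So at least $n/(640\Delta)$ of the $3n/2$ arcs are violated. This proves Theorem~\ref{thm:cubic} with $\eps_0=1/(960\Delta)$. \qed

\end{document}
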